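# Near-maximal safety certificates from Lipschitz data in polynomial time at any fixed margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety certificate for a learning-based controller should be cheap to compute and should exclude few states. Convex methods meet the first demand by prescribing the shape of the safe set, while reachability analysis meets the second at a cost exponential in the dimension. We show that, at a fixed robustness margin, no shape has to be prescribed to obtain polynomial complexity. The system is a known linear model plus a nonlinearity with known Euclidean Lipschitz constant and finitely many noise-free samples. States lie in a ball cut by half-spaces, and inputs lie in the sum of an ellipsoid and a polytope with listed vertices. For any fixed margin, relative to the radius of the ball and a bound on the speed, we compute a safe set containing every set that the data certify with that margin, together with a sampled-data safety controller. In a real-number model, the cost is polynomial in the dimensions and in the numbers of samples, half-spaces and vertices. The degree grows rapidly as the margin shrinks, so the result is theoretical. We prove that the degree must grow under the exponential time hypothesis, and that the maximum-norm version is NP-hard at a constant margin.

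## I. Introduction

Learning-based controllers rarely guarantee that physical constraints are respected. A common remedy is to supervise the learner with a safe set and a backup controller, which takes over before the state leaves that set. When part of the dynamics is known only through measurements, the set must work for every model that explains them.

The largest such set solves an infinite-horizon differential game, which is usually treated on a grid. Wabersich and Zeilinger [1] asked for a synthesis that scales with both the dimension and the number of measurements. They obtained convex programs by using dense data, linear feedback and an ellipsoid whose shape is chosen beforehand. This leaves open whether scalability requires giving up most of what the data certify.

*Contributions:* We show that it does not, once a margin $\varepsilon$ is fixed. Let $\mathcal K_\varepsilon$ be the largest set that the data certify against additional velocity errors of size $\varepsilon$, with state constraints tightened by $\varepsilon$. For the normalized Euclidean model of Section II, Theorem III.8 constructs a set $\mathcal S$ with

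$$\mathcal K_\varepsilon\subseteq\mathcal S\subseteq\mathcal K_0 .$$

It also gives a sampled-data controller that ensures safety for all time and accepts the learner's input whenever the sampled state is in $\mathcal K_\varepsilon$. With $n$ states, $m$ inputs, and $p$ counting samples, half-spaces and input vertices, the cost is $(n+m)^4p^{\kappa(\varepsilon)}$ real operations. We assume no density of the data, no stability or controllability, and no shape of the set.

The proof has two parts. First, up to rotations that almost preserve the problem, the state space has only $p^{\kappa(\varepsilon)}$ distinguishable states, whatever its dimension. Second, identifying such states causes errors that do not accumulate over time, because the rotations can be undone slowly within the margin.

The exponent is $\exp(O(\varepsilon^{-6}))$ in general, and $\varepsilon^{-O(1)}$ for a symmetric system matrix with polytopic inputs. Already in the latter class, Theorem IV.1 excludes exponents $O(\varepsilon^{-\alpha})$, $\alpha<1/2$, under the exponential time hypothesis (ETH).

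*Related work:* The game formulation with learned disturbance bounds appears in [2], [3]. Closest to our model is the data-driven Hamiltonian of Choi et al. [4], which gives safe sets of general shape from Lipschitz data but is evaluated on a state grid. Korda [5] approximates maximal controlled invariant sets from samples with probabilistic guarantees; see [6] for a survey. Our notion of approximation is Liu's robust completeness [7], whose abstractions have size exponential in $n$. Better scaling is known under additional structure, such as Hopf formulas [8], monotonicity [9] or given symmetries [10], [11]. We know of no earlier polynomial bound for approximating the maximal safe set in the present model.

Several tools are borrowed. Dimension-free covering of linear functionals is classical [12]. Lemma III.2 combines greedy decomposition as in [13] with random-sign rounding as in [14]. Lemma III.3 is a quantitative finite-dimensional relative of Berg's gradual exchange [15], quasicentral approximate units [16] and the almost central unitary paths of [17]. Lemma III.6 is extremal aiming [18].

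*Structure of the paper:* Section II defines the problem. Section III develops the synthesis and proves the main result. Section IV gives lower bounds, and Section V concludes.

*Notation:* The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\mathbb B$ is the closed unit ball. Sums of sets are Minkowski sums. The imaginary unit is $\mathrm i$. For complex arrays, $\top$ denotes transposition without conjugation, $*$ the adjoint, and a bar entrywise conjugation. Real arithmetic, comparisons and elementary functions have unit cost, and spectral decompositions have cubic cost. Constants in $O(\cdot)$ are absolute.

## II. Problem description

Following [1], the system is

$$\dot x=Ax+Bu+d(x),\tag{1}$$

with known $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. The constraints are $x\in\mathbb X_0$ and $u\in\mathbb U$, where

$$\mathbb X_s=\{x:\ |x|\le1-s,\ \ a_l^\top x\le\beta_l-s,\ l=1,\dots,n_x\},\qquad |a_l|=1,$$

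$$\mathbb U=\operatorname{conv}\{u_1,\dots,u_{n_u}\}+E\mathbb B,\qquad E\in\mathbb R^{m\times m},\quad n_u\ge1.$$

Put $b_j=Bu_j$ and $G=(BEE^\top B^\top)^{1/2}$, so that $B\mathbb U=\operatorname{conv}\{b_j\}+G\mathbb B$. An *action* is a pair $(j,w)$ with $w\in\mathbb B$. It stands for the admissible input $u=u_j+E(BE)^\dagger Gw$, for which $Bu=b_j+Gw$.

**Assumption II.1.** The unknown map $d:\mathbb R^n\to\mathbb R^n$ has a known Euclidean Lipschitz constant $L$. We are given $N\ge1$ exact values $d_i=d(x_i)$ at arbitrary points $x_i\in\mathbb B$. Time is scaled so that

$$\|A\|+\|G\|+\max_j|b_j|+\max_i|d_i|+2L\le1.\tag{2}$$

In particular, the speed is at most one on $\mathbb B$. Let $\mathcal F$ be the set of all $L$-Lipschitz maps that agree with the data, and let $p=2N+n_x+n_u$.

**Definition II.2.** A closed set $\mathcal K\subseteq\mathbb X_\varepsilon$ is *safe with margin* $\varepsilon\ge0$ if, for every $x(0)\in\mathcal K$, $d\in\mathcal F$ and $e\in\varepsilon\mathbb B$, some measurable input with values in $\mathbb U$ keeps the solution of $\dot x=Ax+Bu+d(x)+e$ in $\mathcal K$ for all $t\ge0$.

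The input may depend on $d$ and $e$, so the definition covers invariance under any feedback law. Since $\mathbb U$ is compact and convex, solutions with converging initial states have a subsequence that converges locally uniformly to a solution. The invariance property therefore passes to closures as well as unions. Hence there is a largest, possibly empty, safe set $\mathcal K_\varepsilon$ with margin $\varepsilon$.

**Remark II.3.** The normalization makes $\varepsilon$ a relative margin. Thin constraint sets, such as an inscribed cube in high dimension, and stiff dynamics require a small $\varepsilon$. Also, $n_u$ counts vertices, so an input box contributes $2^m$.

We seek sets $\mathcal S^\circ\subseteq\mathcal S$ and a feedback $u_{\mathcal S}:\mathcal S\to\mathbb U$. Given a measurable learning input $\bar u(t)\in\mathbb U$ and a period $h$, the applied input on $[kh,(k+1)h)$ is

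$$u(t)=\begin{cases}\bar u(t),&x(kh)\in\mathcal S^\circ,\\ u_{\mathcal S}(x(kh)),&\text{otherwise.}\end{cases}\tag{3}$$

The aim is to make (3) safe for all $d\in\mathcal F$ while $\mathcal S^\circ$ contains $\mathcal K_\varepsilon$.

## III. Safe sets from approximate symmetries

We first define the symmetries and explain their role in an example. We then use them to quantize the state space, show that safety survives the quantization, and solve the resulting finite game. Throughout, $0<\varepsilon\le1$ and

$$h=\varepsilon^2/144,\qquad \sigma=h\varepsilon/4 .$$

### A. Approximate symmetries

For a finite set $\mathcal A\subset\mathbb R^n$, a matrix $T$ and an orthogonal matrix $O$, let

$$[T]_{\mathcal A}=\max\big\{\|TM-MT\|,\ |Ta|:\ M\in\{A,A^\top,G\},\ a\in\mathcal A\big\},\qquad \operatorname{err}_{\mathcal A}(O)=[O-I]_{\mathcal A}.$$

The error is subadditive under products and unchanged by inversion. Therefore

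$$\rho_{\mathcal A}(x,y)=\min_{O^\top O=I}\max\{|Ox-y|,\ \operatorname{err}_{\mathcal A}(O)\}$$

is a pseudometric, which increases with $\mathcal A$. For skew-symmetric $J$, Duhamel's formula gives $\operatorname{err}_{\mathcal A}(\exp tJ)\le|t|\,[J]_{\mathcal A}$.

Let $\mathcal A_0$ consist of the at most $p$ vectors $x_i,d_i,a_l,b_j$. For any set named $\mathcal A_k$ we write $\operatorname{err}_k$ and $\rho_k$. One sampling period is described by

$$\Psi(x,j,w,v)=x+h(Ax+b_j+Gw+v),$$

$$F_t(x)=\{v\in\mathbb B:\ |v-d_i|\le L|x-x_i|+t\ \text{ for all }i\}.$$

For $x,w,v\in\mathbb B$, the step has length at most $2h$.

**Lemma III.1.** *Let $x,y,w,v\in\mathbb B$, $|Ox-y|\le s$ and $\operatorname{err}_0(O)\le s$. Then*

$$OF_t(x)\subseteq F_{t+2s}(y),\qquad |O\Psi(x,j,w,v)-\Psi(y,j,Ow,Ov)|\le2s,$$

*and $y\in\mathbb X_t$ implies $x\in\mathbb X_{t-2s}$.*

*Proof.* The inclusion follows from $|Ov-d_i|\le|v-d_i|+s$, $|x-x_i|\le|y-x_i|+2s$ and $2L\le1$. The difference of the steps is at most $s+h(2s+s+s)\le2s$. Finally, $|x|\le|y|+s$ and $a_l^\top x=(Oa_l)^\top Ox\le a_l^\top y+2s$. ∎

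### B. Motivating example

Let $\dot x=u+d(x)$ with $n\ge2$, $|x|\le1$, $|u|\le1/4$ and $L=3/8$. Suppose that $d$ vanishes at the $2n$ signed coordinate vectors. Within distance $2/3$ of a sample the input can cancel $d$, so these parts of $\mathbb B$ form a safe set. In contrast, every point of the diagonal is at distance at least $\sqrt{1-1/n}>2/3$ from all samples. There $d$ can overpower the input in any direction, so no ellipsoid centred at the origin is safe.

A full grid is nevertheless unnecessary. Write $x=c+\xi$, where $c$ retains the at most $\tau^{-2}$ coordinates of modulus above $\tau$. Replacing $\xi$ by another vector of the same length, orthogonal to $c$ and with small entries, hardly changes the distances to the samples. For fixed $\tau$, only polynomially many cases remain.

Two difficulties arise in general. The matrix $A$ can distinguish directions that the data cannot. Moreover, a replacement is a large jump, and it recurs in every period of an infinite horizon. The next two subsections resolve these difficulties.

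### C. Quantization of the state space

**Lemma III.2.** *Let $\mathcal W$ be a list of $r$ real $n\times n$ matrices of norm at most one, including $I$. Let $\mathcal A\subset2\mathbb B$ have at most $q$ elements, $q\ge2$, and let $0<\tau\le1/4$. In $n^3q^{(r/\tau)^{O(1)}}$ operations one can list $q^{(r/\tau)^{O(1)}}$ pairs $(c,\zeta)\in2\mathbb B\times2\mathbb B$ with the following property. For every $x\in\mathbb B$ there is a pair for which $g=x-c+\mathrm i\zeta$ satisfies $|g|\le2$ and*

$$|a^\top Wg|\le6\tau\qquad\text{for all }W\in\mathcal W,\ a\in\mathcal A\cup\{c,g\}.\tag{4}$$

*Proof.* Put $s=\lceil8r/\tau^2\rceil$, $k=s+\lceil8\tau^{-2}\log(4r(q+3))\rceil$ and $k'=\min(k,n)$.

*1) The list.* Let $\Lambda$ consist of the points of $(\tau/r)\mathbb Z^r$ in the $\ell_1$ unit ball. For $\lambda\in\Lambda$, let $Q_\lambda$ be the symmetric part of $\sum_W\lambda_WW$. Let the columns of $V_\lambda$ be orthonormal eigenvectors for its $k'$ largest eigenvalues. Define

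$$\mathcal Y=\{V_\lambda y:\ \lambda\in\Lambda,\ y\in(2\sqrt{k'})^{-1}\mathbb Z^{k'},\ |y|\le1\}.$$

The integer vectors involved have $\ell_1$ norm at most $2k'$. Hence $|\mathcal Y|\le(3r/\tau)^r\,2^{k}\binom{3k}{k}\le(3r/\tau)^r16^k$.

A *move* replaces $c$ by $c+\tau e$, where $e\in\mathcal Y$ or $e=\pm W^\top a/2$ with $W\in\mathcal W$ and $a\in\mathcal A\cup\{c\}$. List all $c$ reachable from $0$ by at most $\tau^{-2}$ moves within $2\mathbb B$. Pair them with all $\zeta\in2\mathbb B$ of the form $s^{-1/2}(e_1+\dots+e_s)$, $e_j\in\mathcal Y$. The size and cost are as claimed.

*2) Choice of $c$.* Given $x$, start at $c=0$ and move as long as some available $e$ has $e^\top(x-c)>\tau$. Since $|e|\le1$, each move lowers $|x-c|^2$ by more than $\tau^2$. The process thus stays in $2\mathbb B$ and stops within $\tau^{-2}$ moves. Then $\xi=x-c$ satisfies

$$|\xi|\le1,\qquad |a^\top W\xi|\le2\tau\quad(a\in\mathcal A\cup\{c\}),\qquad |V_\lambda^\top\xi|\le2\tau .$$

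For the last bound, note that rounding a unit vector of $\mathbb R^{k'}$ towards zero gives an admissible $y$ within distance $1/2$. If $n\le k$, then $|\xi|\le2\tau$ and $\zeta=0$ works. Assume now $n>k$.

*3) Choice of $\zeta$.* Let $\pi_\lambda$ be the law of $e=V_\lambda y$ with $y$ uniform on $\{\pm k^{-1/2}\}^k$. It is supported on $\mathcal Y$. The mean of $e^\top Q_\lambda e$ is the average of the $k$ largest eigenvalues, so

$$\xi^\top Q_\lambda\xi\le4\tau^2+\max\{0,\ \mathbb E_{\pi_\lambda}e^\top Q_\lambda e\}.$$

Let $\mathcal H\subseteq[-1,1]^r$ be the convex hull of $0$ and the vectors $(\mathbb E_{\pi_\lambda}e^\top We)_W$. The inequality says that $(\xi^\top W\xi)_W$ exceeds the support function of $\mathcal H$ by at most $4\tau^2$ in every direction $\lambda\in\Lambda$. As $\Lambda$ is a $\tau$-net of the $\ell_1$ ball, the excess on that ball is at most $4\tau^2+2\tau\le3\tau$. By duality, the vector is within $3\tau$ of $\mathcal H$ in the maximum norm. Hence some mixture of the $\pi_\lambda$ and the point mass at $0$ satisfies

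$$|\mathbb E\,e^\top We-\xi^\top W\xi|\le3\tau\qquad\text{for all }W.$$

Form $\zeta$ from $s$ independent draws of this mixture. Each draw is symmetric, has norm at most one, has covariance at most $I/k$, and satisfies $\mathbb E\exp(y^\top e)\le\exp(|y|^2/(2k))$. The last bound also holds for $\zeta$, so

$$\Pr\{|y^\top\zeta|>\tau\}\le2\exp(-k\tau^2/8)\qquad\text{for }|y|\le2.$$

Apply this to the at most $r(q+3)$ vectors $W\xi$ and $W^\top a$, $a\in\mathcal A\cup\{c,\xi\}$. The total failure probability is at most $1/2$.

If $Q$ is the symmetric part of $W$, then

$$\zeta^\top W\zeta=\frac1s\sum_je_j^\top Qe_j+\frac2s\sum_{j<l}e_j^\top Qe_l .$$

The summands are uncorrelated and $\mathbb E(e_j^\top Qe_l)^2\le1/k$ for $j\ne l$. The mean is therefore $\mathbb E\,e^\top We$, and the variance is at most $1/s+2/k\le3/s$. By Chebyshev's inequality, the probability that any of the $r$ forms deviates from its mean by more than $\tau$ is at most $3/8$.

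Some outcome avoids all these failures. It satisfies $|\zeta^\top W\zeta-\xi^\top W\xi|\le4\tau$, and $W=I$ gives $|\zeta|^2\le2$. Now (4) follows, using

$$g^\top Wg=\xi^\top W\xi-\zeta^\top W\zeta+\mathrm i(\xi^\top W\zeta+\zeta^\top W\xi).\qquad∎$$

Next we rotate $\xi$ into $\zeta$ by an approximate symmetry. Consider formal words $W$ in the three letters $A,A^\top,G$, with length $|W|$ and empty word $I$.

**Lemma III.3.** *For $0<\gamma\le1$ there are $\ell=O(1/\gamma)$ and $\tau=\exp(-O(1/\gamma))\le1/4$ with the following property. Suppose that $\mathcal A\cup\{c\}\subset2\mathbb B$, that $g\in\mathbb C^n$ has $|g|\le2$, and that (4) holds for all words of length at most $\ell$. Then some real skew-symmetric $J$ satisfies*

$$\|J\|\le1,\qquad[J]_{\mathcal A\cup\{c\}}\le\gamma,\qquad|Jg-\mathrm ig|\le\gamma.$$

*Proof.* Put $\vartheta=8/\gamma$ and $\mu=(\exp\vartheta-1)/16$. Summing over all words, define

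$$\Sigma=\sum_W4^{-|W|}\,Wgg^*W^\top,\qquad T=I+\mu\Sigma,\qquad\Pi=\vartheta^{-1}\log T.$$

Since $\sum_W4^{-|W|}=4$, we have $gg^*\preceq\Sigma\preceq16I$, and thus $0\preceq\Pi\preceq I$.

*1) $\Pi$ almost commutes with each letter $M$.* Prefixing words by $M$ shows that $M\Sigma M^\top\preceq4\Sigma$. Hence $MTM^\top\preceq4T$, and the same holds for the letter $M^\top$. Consequently

$$\|T^{-1/2}MT^{1/2}\|\le2,\qquad\|T^{1/2}MT^{-1/2}\|\le2.$$

Imaginary powers of $T$ are unitary. By the three-lines theorem, $z\mapsto T^zMT^{-z}$ therefore has norm at most $2$ on $|\operatorname{Re}z|\le1/2$. Cauchy's estimate bounds its derivative at $0$ by $4$, which gives $\|\Pi M-M\Pi\|\le4/\vartheta$.

*2) $\Pi$ almost fixes $g$.* Using $(1+16\mu)/(1+\mu t)\le16/t$ for $0<t\le16$, we get

$$|(I-\Pi)g|^2\le\|(I-\Pi)\Sigma(I-\Pi)\|\le\vartheta^{-2}\max_{0<t\le16}t\log^2(16/t)\le9\vartheta^{-2}.$$

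*3) $\Pi$ almost annihilates each $y\in\mathcal A\cup\{c,\bar g\}$.* We have $\Pi^2\preceq\Pi\preceq\mu\Sigma/\vartheta$. Splitting the sum at length $\ell$ and using (4) gives

$$|\Pi y|^2\le\frac\mu\vartheta\sum_W4^{-|W|}|y^*Wg|^2\le\frac\mu\vartheta\Big(144\tau^2+64(3/4)^{\ell+1}\Big).$$

This is at most $\vartheta^{-2}$ for suitable $\ell=O(\vartheta)$ and $\tau=\exp(-O(\vartheta))$.

Set $J=\mathrm i(\Pi-\bar\Pi)$. It is real and skew-symmetric, and $\|J\|\le1$ because both $\Pi$ and $\bar\Pi$ lie between $0$ and $I$. Its commutators with the letters have norm at most $8/\vartheta$, and $|Ja|\le2/\vartheta$ for $a\in\mathcal A\cup\{c\}$. Finally, $|Jg-\mathrm ig|\le|\Pi g-g|+|\Pi\bar g|\le4/\vartheta$. ∎

These two lemmas give a quantizer and a computable test of closeness.

**Lemma III.4.** *Let $\mathcal A\subset2\mathbb B$ have at most $q$ elements, $q\ge2$, and let $0<\eta\le1$. There are sets $Z\subset\mathbb B$ and $\mathcal A^+\subset2\mathbb B$, with $\mathcal A\cup Z\subseteq\mathcal A^+$ and $|\mathcal A^+|\le q^{\exp(O(1/\eta))}$, and a symmetric relation $\approx$ on $\mathbb B$, such that for all $x,y\in\mathbb B$:*

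*(a) There are $z\in Z$ and an orthogonal $O$ with $|Ox-z|\le\eta$ and $\operatorname{err}_{\mathcal A}(O)\le\eta$.*

*(b) If $\rho_{\mathcal A^+}(x,y)\le\eta/50$, then $x\approx y$.*

*(c) If $x\approx y$, there is a $\pi$-Lipschitz path of orthogonal matrices $R(t)$, $t\in[0,1]$, with $R(0)=I$, $\operatorname{err}_{\mathcal A}(R(t))\le\eta$ and $|R(1)x-y|\le\eta$.*

*Constructing the sets, finding $(z,O)$ and deciding $\approx$ each take $n^4q^{\exp(O(1/\eta))}$ operations.*

*Proof.* Put $\gamma=\eta/50$. Apply Lemma III.2 with the $\tau$ and the $\exp(O(1/\gamma))$ words of Lemma III.3. Let $Z$ consist of the projections of the points $c+\zeta$ onto $\mathbb B$. Let $\mathcal A^+$ consist of $\mathcal A$, $Z$ and all listed $c$ and $\zeta$. For a listed pair $\alpha=(c,\zeta)$, define

$$\phi_\alpha(x)=\min_{J=-J^\top,\ \|J\|\le1}\max\big\{[J]_{\mathcal A\cup\{c\}},\ |(J-\mathrm iI)(x-c+\mathrm i\zeta)|\big\}.\tag{5}$$

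The two lemmas give $\min_\alpha\phi_\alpha(x)\le\gamma$ on $\mathbb B$.

Problem (5) is convex in the real matrix $J$. In the Frobenius norm, its objective is $O(1)$-Lipschitz and its feasible set has radius at most $\sqrt n$. Projection onto that set takes the skew part and clips the singular values. Thus $O(n/\gamma^2)$ projected subgradient steps, each of cost $O(n^3+qn^2)$, return a feasible $J$ with value $\hat\phi_\alpha(x)\le\phi_\alpha(x)+\gamma$. Declare $x\approx y$ if some $\alpha$ has $\hat\phi_\alpha(x)\le7\gamma$ and $\hat\phi_\alpha(y)\le7\gamma$.

If $J$ has value at most $s$ in (5), then $|\exp(tJ)g-\exp(\mathrm it)g|\le|t|s$ for $g=x-c+\mathrm i\zeta$. Taking real parts at $t=-\pi/2$ and using $|Jc|\le s$ gives

$$|\exp(-\pi J/2)\,x-(c+\zeta)|\le\pi s.\tag{6}$$

This proves (a), with $s=2\gamma$. For (c), let $J_x,J_y$ be the matrices computed for the common pair, and take

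$$R(t)=\exp(t\pi J_y/2)\exp(-t\pi J_x/2).$$

Its error is at most $7\pi\gamma$, and (6) gives $|R(1)x-y|\le14\pi\gamma\le\eta$.

For (b), suppose $|Ox-y|\le\gamma$ and $\operatorname{err}_{\mathcal A^+}(O)\le\gamma$. Choose $\alpha$ and $J$ with value at most $\gamma$ at $x$, and use $OJO^\top$ at $y$. The first term of (5) grows by at most $2\gamma$. Since $O$ moves each of $c$ and $\zeta$ by at most $\gamma$, we have $|y-c+\mathrm i\zeta-Og|\le\sqrt5\gamma$. The second term thus grows by at most $2\sqrt5\gamma<5\gamma$. Hence $\phi_\alpha(y)\le6\gamma$ and $x\approx y$. ∎

**Remark III.5.** If $A$ is symmetric and $G$ is a multiple of $I$, the exponent improves to $(2/\eta)^{O(1)}$. Split $[-1,1]$ into $r=O(1/\gamma)$ intervals of length at most $\gamma/2$. Replace the words by $I$ and the corresponding spectral projectors $P_j$ of $A$, and put $\tau=\gamma^2/(24r)$. Let $\Pi$ be the orthogonal projector onto the span of those $P_jg$ with $|P_jg|\ge\gamma/(2\sqrt r)$. It commutes with every $P_j$, so $\|\Pi A-A\Pi\|\le\gamma/2$. Also $|g-\Pi g|\le\gamma/2$, and $|\Pi y|\le12r\tau/\gamma=\gamma/2$ for $y\in\mathcal A\cup\{c,\bar g\}$. Thus $J=\mathrm i(\Pi-\bar\Pi)$ satisfies the conclusion of Lemma III.3.

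### D. Robustness to quantization

We first convert the margin into robustness of a single step. Put $\mathcal C=\mathcal K_\varepsilon+(\varepsilon/4)\mathbb B\subseteq\mathbb X_{3\varepsilon/4}$.

**Lemma III.6.** *Every $x\in\mathcal C$ has an action $(j,w)$ such that $\Psi(x,j,w,v)+\sigma\mathbb B\subseteq\mathcal C$ for all $v\in F_{4h}(x)$.*

*Proof.* Let $y$ be a nearest point of $\mathcal K_\varepsilon$, and put $D=|x-y|\le\varepsilon/4$. If $D\le\varepsilon/8$, any action works, since $2h+\sigma\le\varepsilon/8$. Otherwise put $\nu=(x-y)/D$ and choose the action minimizing $\nu^\top(b_j+Gw)$.

Kirszbraun's theorem [19] extends any $L$-Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^n$ to the whole space with the same Euclidean constant. Therefore $F_0(x)=\{d(x):d\in\mathcal F\}$. Given $v\in F_{4h}(x)$, let $v_0$ be its nearest point in $F_0(x)$, and put $r_i=L|x-x_i|\le1$. Since $|v-d_i|^2\le r_i^2+9h$, for $0\le t\le1$ we have

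$$|(1-t)v_0+tv-d_i|^2\le r_i^2+9ht-t(1-t)|v-v_0|^2 .$$

If $|v-v_0|^2>9h$, a small $t>0$ gives a closer point of $F_0(x)$. Hence $|v-v_0|\le3\sqrt h=\varepsilon/4$.

Choose $d\in\mathcal F$ with $d(x)=v_0$, and take $e=\varepsilon\nu$. Some solution $y(t)$ starting at $y$ stays in $\mathcal K_\varepsilon$, so $|y(t)-x|\ge D$. Equivalently, $2D\nu^\top(y(t)-y)\le|y(t)-y|^2$. Dividing by $t$ and letting $t\to0$, the choice of the action yields

$$\nu^\top(Ay+b_j+Gw+d(y))\le-\varepsilon .$$

Thus $f=Ax+b_j+Gw+v$ satisfies $\nu^\top f\le-\varepsilon+D+\varepsilon/4\le-\varepsilon/2$ and $|f|\le2$. Since $4h\le D\varepsilon/2$,

$$|x+hf-y|^2\le D^2-hD\varepsilon+4h^2\le D^2-2D\sigma\le(D-\sigma)^2.\qquad∎$$

Now set

$$\eta_1=\frac\sigma{12},\quad H=\Big\lceil\frac{2\pi}\sigma\Big\rceil,\quad\theta=\frac{\eta_1}{50H},\quad\eta_2=\frac\theta2,\quad\eta_3=\eta_4=\eta_5=\delta:=\frac\theta{600}.$$

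For $k=1,\dots,5$, apply Lemma III.4 to $(\mathcal A_{k-1},\eta_k)$, and call the resulting sets $Z_k$ and $\mathcal A_k$. The symmetries at each level thus almost fix all vectors constructed earlier. From now on, $\approx$ denotes the relation at level $2$. On $\mathbb B$ it satisfies

$$\rho_2(x,y)\le6\delta\ \Longrightarrow\ x\approx y\ \Longrightarrow\ \rho_1(x,y)\le\theta/2.\tag{7}$$

The next lemma handles the infinite horizon. It allows a jump that is small in $\rho_1$ after every step, although its Euclidean length may be large. Level $1$ replaces the product of $H$ jumps by one path of length at most $\pi$, which is undone during the following $H$ steps.

**Lemma III.7.** *There is a set $\mathcal C'\subseteq\mathbb X_{\varepsilon/2}$ with the following properties.*

*(a) If $y\in\mathbb B$, $y_1+\eta_1\mathbb B\subseteq\mathcal C$ and $\rho_1(y,y_1)\le H\theta$, then $y\in\mathcal C'$.*

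*(b) Every $x\in\mathcal C'$ has an action $(j,w)$ such that, for all $v\in F_{3h}(x)$, every $y\in\mathbb B$ with $\rho_1(y,\Psi(x,j,w,v))\le\theta$ belongs to $\mathcal C'$.*

*Proof.* Call a path $R$ of orthogonal matrices on $[0,1]$ *admissible* if it is $\pi$-Lipschitz, starts at $I$, and has $\operatorname{err}_0(R(t))\le\eta_1$. Let $\mathcal C'$ consist of all $x\in\mathbb B$ for which

$$R(k/H)\,Ox\in\mathcal C,\qquad\operatorname{err}_1(O)\le(H-k)\theta\tag{8}$$

holds for some admissible $R$, orthogonal $O$ and $k\in\{1,\dots,H\}$. The matrix $Q=R(k/H)O$ has $\operatorname{err}_0(Q)\le2\eta_1$. Lemma III.1 therefore gives $\mathcal C'\subseteq\mathbb X_{3\varepsilon/4-4\eta_1}\subseteq\mathbb X_{\varepsilon/2}$.

For (a), note that $H\theta=\eta_1/50$. Lemma III.4(b),(c) at level $1$ gives an admissible path with $|R(1)y-y_1|\le\eta_1$. Then (8) holds for $y$ with $k=H$ and $O=I$.

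For (b), let $x$ satisfy (8). Take the action $(j,\tilde w)$ that Lemma III.6 assigns to $Qx$, and put $w=Q^\top\tilde w$. Let $v\in F_{3h}(x)$ and $x^+=\Psi(x,j,w,v)$. Since $4\eta_1\le h$, Lemma III.1 gives $Qv\in F_{4h}(Qx)$, and then

$$Qx^++(\sigma-4\eta_1)\mathbb B\subseteq\mathcal C .$$

Suppose $|O'y-x^+|\le\theta$ and $\operatorname{err}_1(O')\le\theta$. Move one step back along the path by setting

$$y_1=R((k-1)/H)\,OO'y .$$

Then $|y_1-Qx^+|\le\pi/H+\theta\le7\eta_1$. As $\sigma=12\eta_1$, it follows that $y_1+\eta_1\mathbb B\subseteq\mathcal C$. Moreover, $\operatorname{err}_1(OO')\le(H-k+1)\theta$.

If $k\ge2$, this is (8) for $y$ with index $k-1$. If $k=1$, then $y_1=OO'y$, so $\rho_1(y,y_1)\le H\theta$ and (a) applies. ∎

### E. Synthesis of the safe set and controller

The finite game takes its states from $Z_3$, its input vectors from $Z_4$ and its disturbances from $Z_5$. For $z\in Z_3\cap\mathbb X_{\varepsilon/2}$ and $\hat w\in Z_4$, define

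$$\operatorname{Post}(z,j,\hat w)=\{z'\in Z_3:\ z'\approx\Psi(z,j,\hat w,\hat v)\text{ for some }\hat v\in Z_5\cap F_{2h}(z)\},$$

$$\operatorname{Post}^\circ(z)=\{z'\in Z_3:\ z'\approx z+h\hat v\text{ for some }\hat v\in Z_5\}.$$

All points compared here lie in $\mathbb B$, because $2h\le\varepsilon/2$. The synthesis has three steps.

1. Start with $\mathcal V=Z_3\cap\mathbb X_{\varepsilon/2}$. Repeatedly delete any $z$ for which no $(j,\hat w)$ has $\operatorname{Post}(z,j,\hat w)\subseteq\mathcal V$. At termination, store one such action $(j_z,\hat w_z)$ for each remaining $z$.
2. Put $\mathcal V^\circ=\{z\in\mathcal V:\operatorname{Post}^\circ(z)\subseteq\mathcal V\}$.
3. For $x\in\mathbb B$, let $(z(x),O_x)$ be the output of Lemma III.4(a) at level $3$. Define
$$\mathcal S=\{x\in\mathbb B:z(x)\in\mathcal V\},\qquad\mathcal S^\circ=\{x\in\mathbb B:z(x)\in\mathcal V^\circ\}.$$
Let $u_{\mathcal S}(x)$ be the input of the action $(j_{z(x)},\,O_x^\top\hat w_{z(x)})$.

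**Theorem III.8.** *Consider system (1) with the constraints of Section II and Assumption II.1. Let $0<\varepsilon\le1$ and $h=\varepsilon^2/144$. Then:*

*(i) $\mathcal K_\varepsilon\subseteq\mathcal S^\circ\subseteq\mathcal S\subseteq\mathcal K_0$.*

*(ii) For every $d\in\mathcal F$, every measurable learning input with values in $\mathbb U$ and every $x(0)\in\mathcal S$, the law (3) ensures $x(kh)\in\mathcal S$ for all $k\ge0$ and $x(t)\in\mathbb X_0$ for all $t\ge0$.*

*(iii) The finite game has size at most $p^{\kappa(\varepsilon)}$, where $\kappa(\varepsilon)=\exp(O(\varepsilon^{-6}))$. The synthesis, each membership test for $\mathcal S$ or $\mathcal S^\circ$, and each evaluation of $u_{\mathcal S}$ are deterministic and take at most $(n+m)^4p^{\kappa(\varepsilon)}$ real operations. If $A$ is symmetric and $G$ is a multiple of $I$, including $G=0$, one can take $\kappa(\varepsilon)=(2/\varepsilon)^{O(1)}$.*

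*Proof.* We treat safety, maximality and complexity in turn.

*1) Safety.* Let $x=x(0)\in\mathcal S$ and $z=z(x)$. Lemma III.1 gives $x\in\mathbb X_{\varepsilon/2-2\delta}$. Since the speed is at most one on $\mathbb B$ and $h<\varepsilon/2-2\delta$, the state stays in $\mathbb X_0$ during the period. It remains to show $z(x(h))\in\mathcal V$.

Suppose that $u_{\mathcal S}(x)$ is applied, and write $(j,\hat w)=(j_z,\hat w_z)$. Then $x(h)=\Psi(x,j,O_x^\top\hat w,\bar v)$, where by (2)

$$\bar v=\frac1h\int_0^h\big(A(x(t)-x)+d(x(t))\big)\,dt\in F_h(x).$$

By Lemma III.1, $v=O_x\bar v$ lies in $F_{h+2\delta}(z)$, and

$$\rho_2\big(x(h),\Psi(z,j,\hat w,v)\big)\le2\delta .$$

Level $5$ supplies $\hat v\in Z_5$ and $O$ with $|Ov-\hat v|\le\delta$ and $\operatorname{err}_4(O)\le\delta$. This $O$ moves each of $z$ and $\hat w$ by at most $\delta$. Lemma III.1 then gives $\hat v\in F_{h+5\delta}(z)\subseteq F_{2h}(z)$ and

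$$\rho_2\big(\Psi(z,j,\hat w,v),\Psi(z,j,\hat w,\hat v)\big)\le2\delta+2h\delta\le3\delta .$$

Also $\rho_2(z(x(h)),x(h))\le\delta$. The three distances add up to at most $6\delta$, so (7) yields $z(x(h))\in\operatorname{Post}(z,j,\hat w)\subseteq\mathcal V$.

Suppose instead that $z\in\mathcal V^\circ$ and the learning input is applied. Then $x(h)=x+hv$ with $v\in\mathbb B$. Quantizing $O_xv$ at level $5$ gives $\hat v\in Z_5$ with $\rho_2(z+hO_xv,z+h\hat v)\le2\delta$. Hence $\rho_2(z(x(h)),z+h\hat v)\le4\delta$, and $z(x(h))\in\operatorname{Post}^\circ(z)\subseteq\mathcal V$. Induction proves (ii).

The argument used only $d(x(t))\in F_0(x(t))$. It therefore applies to every solution of

$$\dot x\in Ax+Bu_{\mathcal S}(x(0))+F_0(x),\qquad x(0)\in\mathcal S,\quad0\le t\le h .$$

Let $\mathcal T\subseteq\mathbb X_0$ be the union of these arcs. From a point of $\mathcal T$, with any $d\in\mathcal F$, hold the input until the end of its period and then continue with $u_{\mathcal S}$ at each sampling time. The state stays in $\mathcal T$. The closure of $\mathcal T$ is thus safe with margin zero, and $\mathcal S\subseteq\mathcal K_0$.

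*2) Maximality.* We show that no point of $Z_3\cap\mathcal C'$ is deleted. Let $z$ be such a point, with action $(j,w)$ from Lemma III.7(b). Level $4$ supplies $\hat w\in Z_4$ and $O$ with $|Ow-\hat w|\le\delta$ and $\operatorname{err}_3(O)\le\delta$. In particular, $|Oz-z|\le\delta$.

For $\hat v\in F_{2h}(z)$, Lemma III.1 gives $v=O^\top\hat v\in F_{3h}(z)$ and

$$\rho_1\big(\Psi(z,j,w,v),\Psi(z,j,\hat w,\hat v)\big)\le3\delta .$$

By (7), every $z'\approx\Psi(z,j,\hat w,\hat v)$ has $\rho_1$-distance at most $\theta/2+3\delta\le\theta$ from $\Psi(z,j,w,v)$. Hence $\operatorname{Post}(z,j,\hat w)\subseteq Z_3\cap\mathcal C'$, which proves $Z_3\cap\mathcal C'\subseteq\mathcal V$.

Now let $x\in\mathcal K_\varepsilon$ and $z=z(x)$. Lemma III.7(a) with $y_1=x$ gives $z\in\mathcal C'$. If $z'\approx z+h\hat v$ with $\hat v\in Z_5$, put $y_1=x+hO_x^\top\hat v$. Then $\rho_1(z',y_1)\le\theta/2+\delta\le\theta$, and $y_1+\eta_1\mathbb B\subseteq\mathcal C$ because $h+\eta_1\le\varepsilon/4$. Thus $z'\in\mathcal C'$ as well. It follows that $z\in\mathcal V^\circ$, which completes (i).

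*3) Complexity.* Every $\eta_k$ is at least a constant multiple of $\varepsilon^6$. Five applications of Lemma III.4 therefore give $|\mathcal A_5|\le p^{\exp(O(\varepsilon^{-6}))}$. Solving the game takes a number of tests of $\approx$ that is polynomial in this bound. An online evaluation takes one quantization and one table lookup. The special case follows from Remark III.5. ∎

In particular, $\mathcal S$ contains every ellipsoid, of any shape and under any admissible gain, that is safe with margin $\varepsilon$. The theorem concerns the cost of using the given data. If those data are too sparse, $\mathcal K_0$ itself may be empty.

## IV. Limits of scalable synthesis

Testing $0\in\mathcal S$ distinguishes the case $0\in\mathcal K_\varepsilon$ from the case $0\notin\mathcal K_0$. We call this the *gap problem*. The following result, for rational data in the Turing model, explains why Theorem III.8 fixes the margin and uses the Euclidean norm.

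**Theorem IV.1.** *Consider instances with $A=-\mu I$, $B=0$, $\mathbb X_0=\mathbb B$ and all $d_i=0$.*

*(a) Under ETH, no algorithm solves the gap problem in time $f(\varepsilon)(nN)^{O(\varepsilon^{-\alpha})}$, for any computable $f$ and any $0\le\alpha<1/2$.*

*(b) If the Euclidean norm is replaced throughout by the maximum norm, the gap problem is NP-hard for $\varepsilon=1/20$.*

*Proof.* In either norm, let $\Delta(x)=\min_i|x-x_i|$. Every $d\in\mathcal F$ satisfies $|d(x)|\le L\Delta(x)$. We use two criteria.

- If $L\Delta(x)<\mu\varrho-\varepsilon$ on a sphere $|x|=\varrho\le1-\varepsilon$, the norm of the state strictly decreases there. Hence $0\in\mathcal K_\varepsilon$.
- If a unit vector $e$ satisfies $L\Delta(te)>\mu t$ on $[0,1]$, the consistent map $d(x)=L\Delta(x)e$ drives the origin out of $\mathbb B$. Hence $0\notin\mathcal K_0$.

*1) Part (a).* Under ETH, the existence of a $k$-clique in a graph with $\nu$ vertices cannot be decided in time $f(k)\nu^{o(k)}$ for any computable $f$ [20]. By adding universal vertices, assume that $k\ge4$ is even.

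A greedy binary code assigns to the vertices unit vectors $c_u\in\mathbb R^\ell$, $\ell=O(\log\nu)$, with pairwise inner products at most $1/2$. For each ordered adjacent pair $(u,w)$, call $(c_u,c_w)/\sqrt2$ an *edge vector*. Distinct edge vectors have angle greater than $0.7$. Call a vector of $\mathbb R^{2\ell}$ *far* if it is zero or has angle at least $0.1$ with every edge vector. Put $\omega=\cos0.1$ and $\beta=c_0/k$, with a small absolute constant $c_0>0$.

Take a $\beta$-net of the unit sphere of $\mathbb R^{2\ell}$. Keep the points whose inner product with every edge vector is at most $\omega+\beta$. Each unit vector is within angle $0.1$ of a far unit vector, and each far unit vector is within $\beta$ of a kept point. Thus the maximum of $a^\top y$ over kept points $a$ is at least $(\omega-\beta)|y|$ for all $y$, and at least $(1-\beta)|y|$ for far $y$.

Split $\mathbb R^n$, $n=k\ell$, into $k$ blocks, and embed the kept points in every pair of blocks. Let $\Gamma(e)$ be the maximum of $a^\top e$ over all embedded points. If $u_1,\dots,u_k$ is a clique, then $e=k^{-1/2}(c_{u_1},\dots,c_{u_k})$ satisfies

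$$\Gamma(e)\le\gamma_0:=\sqrt{2/k}\,(\omega+\beta).$$

If there is no clique, every unit vector $e$ has a far pair of blocks. Otherwise each block would be within angle $\arcsin(\sqrt2/10)<\pi/6$ of a unique codeword, and the corresponding vertices would be pairwise adjacent. Extending a far pair to a perfect matching of the blocks gives

$$1=|e|^2\le\frac{\Gamma(e)^2}{\gamma_1^2},\qquad\gamma_1^{-2}:=\frac{k/2-1}{(\omega-\beta)^2}+\frac1{(1-\beta)^2}.$$

Hence $\Gamma(e)\ge\gamma_1$. Since $\gamma_0^{-2}-\gamma_1^{-2}=\omega^{-2}-1-O(k\beta)$, a small $c_0$ ensures $\gamma_1^2-\gamma_0^2=\Theta(k^{-2})$.

Place a sample at $\gamma_1a/2$ for each embedded point $a$, and set

$$L=\tfrac13,\qquad\mu=\tfrac L2\Big(\sqrt{1-\gamma_0^2}+\sqrt{1-\gamma_1^2}\Big).$$

Without a clique, $\Delta(x)\le\frac12\sqrt{1-\gamma_1^2}$ on $|x|=1/2$. The first criterion then holds with some $\varepsilon=\Theta(k^{-2})$. With a clique,

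$$\Delta(te)\ge\max\Big\{t\sqrt{1-\gamma_0^2},\ \gamma_1/2-t\Big\},$$

and the second criterion holds. Both hold with slack $\Omega(k^{-3})$, so all numbers can be rounded to rationals with $O(\log n)$ bits.

The construction has size and running time $\nu^{O(\log k)}$. An algorithm as in (a) would therefore decide the clique problem in time $f'(k)\nu^{O(k^{2\alpha}\log k)}=f'(k)\nu^{o(k)}$, a contradiction.

*2) Part (b).* Take a 3-CNF formula without tautological clauses. For each clause, place a sample in $\{0,\pm1\}^n$ that carries the falsifying assignment on the variables of the clause and is zero elsewhere. Set $L=1/4$ and $\mu=3/8$.

If the formula is unsatisfiable, a sign vector of any $x\in[-1,1]^n$ falsifies some clause, so $\Delta(x)\le1$. The first criterion holds with $\varrho=9/10$. If $e\in\{\pm1\}^n$ is a satisfying assignment, then $\Delta(te)=1+t$, and the second criterion holds. ∎

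## V. Conclusion

For a linear model with a Euclidean Lipschitz nonlinearity and exact samples, the maximal safe set can be approximated to any fixed relative margin with polynomially many real operations. The constraints may be a ball cut by half-spaces for the state, and an ellipsoid plus a polytope with listed vertices for the input. The underlying finite game has a size bound independent of the state dimension.

The exponents are far too large for implementation, and no numerical results are claimed. For symmetric system matrices with polytopic inputs, our upper bound on the exponent and the conditional lower bound are both powers of $1/\varepsilon$. We leave open whether such a power suffices for every system matrix, and whether the result extends to the Gaussian process model of [1].
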